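# The Price in Speed of Constructing Bounded Optimal Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent under time pressure usually has several ways of computing what to do, and cannot afford them all. Russell and Subramanian [12] showed how to construct its best program when each computation has a known running time and quality, and the computations run in a fixed order. They asked for which problems bounded optimal systems can be constructed, and named the trade-off between metalevel and object level as an obstacle to analysing richer architectures. They later proposed judging a program by how much faster its machine must be to match the best program [13].

We answer their question, in these terms, for a basic metalevel architecture. The agent has independent stochastic procedures. It watches their progress and may suspend or resume any of them at every step, in the spirit of [8, 14]. We ask what speedup lets an efficiently constructed scheduler match an ideal one whose metareasoning is free. For instances of size $N$ with a known deadline, the answer depends on what the agent wants.

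| Objective | Sufficient speedup | Insufficient speedup |
|---|---|---|
| Any acceptable solution | $2$, with no extra loss | every constant below $2$ |
| The best solution available | $O(\log\log N)$, with loss within $1+\epsilon$ times optimal | every constant; under ETH, $\gamma\log\log N/\log\log\log N$ for some $\gamma>0$ |

The constant lower bounds assume that NP has no quasi-polynomial algorithms. ETH is the hypothesis that 3-SAT needs exponential time [9]. An unknown deadline multiplies the sufficient speedups by four. Thus asymptotic bounded optimality, which permits a constant speedup, is efficiently attainable in this architecture for satisficing agents but not for optimizing ones.

The lower bounds hold even if the scheduler may exceed the optimal expected loss by a factor $2^{\sqrt N}$. The losses in the hard instances are exponentially small, so the bounds do not exclude schemes with a small *additive* error.

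The closest earlier work concerns one-shot probes, which reveal nothing until they finish. Simon and Kadane [17] studied all-or-none search. Wang, Gupta and Williams [18] observed that meeting a threshold with such probes is a knapsack problem, so greedy choice with twice the budget suffices. Rounding the costs reduces that factor to $1+\epsilon$; we show that monitoring makes 2 necessary. For losses in $\{0,\dots,M\}$ they obtained four times the optimal loss at speedup $O(\log\log M)$, which can be of order $\log N$, following the nonadaptive results of [6].

For monitored procedures, index rules are known to optimize expected time [5] and exponential utility [4]. Under a deadline, earlier work seeks a constant fraction of the optimal reward at the original speed [7, 11]. The hardness results for metareasoning in [3, 16] also concern the original speed.

We borrow several ideas. Our index is of the risk-sensitive kind in [4], and its analysis adapts Weber's prevailing charges [19]. Doubling comes from [15]. Adaptive bisection comes from [18], although we search over prices instead of qualities. The table in Section 4.1 follows an idea of Atserias and Müller [1], and the complementary tags in Section 4.2 resemble the set systems of [10].

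We first define the architecture, then construct the schedulers, and then give the lower bounds. All proofs are in the Appendix.

## 2 Bounded Optimality on a Faster Machine

**Definition 1** *Procedure: a finite acyclic Markov chain with an initial state, rational transition probabilities $p(s,s')$, and a rational quality $q(s)\in[0,1]$ for each state. A step leaves a terminal state unchanged.*

**Definition 2** *Scheduler: a rule that, given a portfolio of independent procedures and everything observed so far, chooses the procedure that receives the next step.*

The *result* is the highest quality among the states visited, and the *loss* is one minus the result. The *risk at level $\theta$* is the probability that the result is below $\theta$. Over all schedulers that take at most $B$ steps, let $\delta(\theta,B)$ be the least risk and $\mathrm{OPT}(B)$ the least expected loss. These schedulers pay nothing for their own deliberation, so they bound the performance of every program for the architecture.

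A scheduler has *speedup* $\sigma$ if it takes at most $\sigma B$ steps. The instance has bit length $N$. Every procedure can be finished within a total of $N$ steps, so we assume $B\le N$.

A portfolio is *all-or-none* if its qualities are 0 or 1. States of quality 1 are then *goals*, and we write $\delta(B)=\mathrm{OPT}(B)$ for the least risk.

We imagine that each procedure's trajectory is drawn in advance and revealed step by step. A scheduler can therefore *replay* a procedure from its initial state, using recorded transitions until they run out. We charge for replayed steps.

## 3 Constructing Schedulers

### 3.1 A price for time

Given $B$, pair each state with the number of steps taken to reach it, and make states of age $B$ terminal. This does not change $\delta(\theta,B)$.

Fix a set of goals and a *price* $z\ge1$. Put $f_s(z)=0$ at goals and $f_s(z)=1$ at the other terminal states. For every non-goal state put

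$$g_s(z)=z\sum_{s'}p(s,s')f_{s'}(z),\qquad f_s(z)=\min\{1,g_s(z)\}. \tag{1}$$

Thus $f_s(z)$ is the least expected penalty from $s$ if success is free and giving up after $t$ steps costs $z^t$.

### 3.2 Results for a fixed deadline

Consider an all-or-none portfolio. In this subsection, count as a goal any state from which a goal is certain to be reached. On meeting such a state, the scheduler runs its procedure to a true goal.

At each remaining state, $g_s$ is continuous, strictly increasing and unbounded, with $g_s(1)\le1$.

**Definition 3** *Index: the unique $z_s\ge1$ with $g_s(z_s)=1$.*

**procedure** Index($B$). While no goal has been reached and fewer than $B$ steps have been taken:

1. Choose a procedure whose current state has the largest index, say $z$.
2. Step it once, and continue while its state is a non-goal of index greater than $z$.

We call an execution of line 2 a *visit*. The last visit is allowed to finish.

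For example, let $r_1$ succeed in one step with probability $.5$. Let $r_2$ move with equal probability to a dead end or to a state whose next step succeeds with probability $.9$. Their initial indices are $2$ and $\sqrt{45}-5\approx1.71$. For $B=2$, the optimal scheduler starts $r_2$ and switches at the dead end, with risk $.3$. Index starts with $r_1$, takes up to three steps, and has risk $.275$.

Along a goal-free trajectory $s_0,s_1,\dots$, give the step out of $s_t$ the *weight* $y_t=\min_{u\le t}z_{s_u}$.

**Lemma 1** *There is a distribution $Q$ on tuples of goal-free trajectories such that every deterministic scheduler taking boundedly many steps has risk*

$$\mathbb E_Q\prod_i\frac{1}{y_{i,0}\cdots y_{i,n_i-1}\; f_{s_{i,n_i}}(y_{i,n_i})}, \tag{2}$$

*where $n_i$ is the number of steps it gives to procedure $i$.*

Since $Q$ does not depend on the scheduler, we can compare schedulers one tuple at a time.

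**Theorem 1** *For every all-or-none portfolio, Index($B$) can be constructed in polynomial time, takes fewer than $2B$ steps, and has risk at most $\delta(B)$.*

At run time Index needs only a table of ranks and a priority queue. Its metalevel costs $O(\log N)$ operations per step.

The same result holds for additive rewards, that is, for finite-horizon Markovian bandits.

**Corollary 1** *Suppose each step out of a nonterminal state earns a nonnegative rational reward. In polynomial time one can construct a scheduler that takes fewer than $2B$ steps and earns at least the optimal expected reward for $B$ steps.*

### 3.3 Results for stochastic deadlines and time costs

Run Index(1), Index(2), Index(4), and so on, each by replay.

**Corollary 2** *For every $t$, this scheduler misses the goal in its first $8t$ steps with probability at most $\delta(t)$. On a machine eight times faster it is therefore at least as good as every scheduler, for every utility that is nonincreasing in the time of solution.*

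This covers fixed time costs, fixed deadlines and independent stochastic deadlines. The scheduler need not know which regime applies.

### 3.4 Results for graded qualities

For each quality level $\theta$, define $f^\theta$ by (1), with the states of quality at least $\theta$ as the goals. Call $s$ *$(\theta,z)$-live* if $q(s)<\theta$ and $f^\theta_s(z)<1$.

Suppose every procedure is advanced from its start to its first state that is not $(\theta,z)$-live. Let $S(\theta,z)$ be the total number of steps. Let $M(\theta,z)$ be the event that none of the stopping states has quality at least $\theta$.

**Lemma 2** $\;\mathbb E\big[z^{S(\theta,z)}\mathbf 1_{M(\theta,z)}\big]\le z^B\delta(\theta,B)$.

One pass at a given price can serve all levels.

**procedure** Sweep($z$). Begin at the initial states, by replay.

1. For each level $\theta$, from highest to lowest, visit the procedures in turn, advancing each while it is $(\theta,z)$-live.
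2. Halt as soon as this sweep has seen a state whose quality is at least the current $\theta$.

**Lemma 3** *If Sweep($z$) halts without seeing quality $\theta$ or better, then $M(\theta,z)$ holds.*

**Lemma 4** *Let $G$ be the event that Sweep($z$) takes more than $t$ steps. Then $\Pr[G]\le z^{B-t}$ and, for every $\theta$,*

$$\Pr[G\cap M(\theta,z^2)]\le z^{3B-t}\delta(\theta,B).$$

It is therefore enough to find a price whose sweep runs long while the sweep at its square halts. There are few candidate prices, and we can bisect.

**Theorem 2** *For rational $0<\epsilon\le1/2$ and $0<\eta<1/100$, one can construct in time $\mathrm{poly}(N,1/\epsilon,\log(1/\eta))$ a scheduler with speedup*

$$O\big(\log\log\log(1/\eta)+\epsilon^{-1}\log\epsilon^{-1}\big)$$

*whose risk is at most $(1+3\epsilon)\delta(\theta,B)+\eta$ at every level $\theta$ simultaneously. With speedup $O(\log\log N+\epsilon^{-1}\log\epsilon^{-1})$ the term $\eta$ can be removed, and the expected loss is at most $(1+3\epsilon)\mathrm{OPT}(B)$. With four times these speedups, one scheduler gives the guarantees for all $B$.*

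## 4 Limits on Construction

We turn a 3-CNF formula $\varphi$ with $n$ variables, $n$ large, into a portfolio. If $\varphi$ is satisfiable, a scheduler that knows an assignment can always obtain two procedures that insure each other against a poor result. Any scheduler that does nearly as well can be made to reveal an assignment. Logarithms are to base 2.

### 4.1 A table with a flaw

Let $\nu=\lceil4\log n\rceil$. Name the clauses by the $\nu$-bit strings, with repetitions as needed.

Consider a table with rows $0,\dots,n$, each containing $2^\nu$ records. A record in row $i$ has an $i$-bit *label*, read as an assignment to the first $i$ variables. If $i<n$, it has two $\nu$-bit pointers into row $i+1$, one for each value of the next variable. If $i=n$, it has a pointer to a clause.

A *cell* is one bit position of the table. An *entry* is a cell together with a value. A *flaw* consists of entries specifying one whole pointer, together with one of the following:

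1. two label bits, in the same position, on which its source and target disagree;
2. a last label bit of its target that differs from the value the pointer stands for;
3. for a pointer to a clause, a label bit of its source that satisfies the clause.

A flaw has at most $w=\nu+2$ entries. Put $K=(n+1)(n+\nu)$.

**Lemma 5** *(a) Given a satisfying assignment, one can find a flaw by querying at most $K$ distinct cells, whatever the answers.*

*(b) A polynomial-time respondent can answer any sequence of fewer than $2^\nu$ queries so that its answers contain no flaw, unless it first stops and outputs a satisfying assignment.*

### 4.2 The portfolio

Fix an integer $c$ with $1\le c\le\log n$. Let $D$ be least such that there are at most $2^D$ entries. Put

$$C=5c,\quad P=D+2,\quad L=CwP,\quad \tau=2PKw,\quad R=5\tau.$$

**Tags.** Let $\mathbb F$ be a prime field with $2DL\le|\mathbb F|\le4DL$. Give each entry $e$ a distinct polynomial $h_e$ over $\mathbb F$ of degree less than $D$.

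A *tag* is a triple $(k,\alpha,\beta)\in\{1,\dots,2P\}\times\mathbb F^2$. It *fits* $e$ if $h_e(\alpha)=\beta$. A set of tags *attests* $e$ if at least $P$ of its members fit $e$. The set is *convincing* if it attests every entry of some flaw. There are only $d=2P|\mathbb F|^2=(\log n)^{O(1)}$ tags.

**Grades.** A *signed tag* is $+u$ or $-u$, where $u$ is a tag. Let $m=(2d)^C$. Identify the *grades* $1,\dots,m$ with the sequences of $C$ signed tags, in lexicographic order. A grade *accepts* $-u$ if its sequence contains $-u$ with no earlier $+u$. Otherwise it accepts $+u$. It thus accepts exactly one of the two.

For an integer $A$ chosen below, put

$$b_0=0,\qquad b_j=Cb_{j-1}+A,\qquad \ell_0=0,\qquad \ell_j=2^{b_j-b_m}\quad(1\le j\le m).$$

For a signed tag $a$, let $r_a(j)$ be the largest grade at most $j$ that does not accept $a$, or 0 if there is none. A *draw for $a$* is a random $X\in\{0,\dots,m\}$ with

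$$\Pr[X=j]=2^{-b_{r_a(j)}}/m\qquad(1\le j\le m), \tag{3}$$

and the remaining probability on 0.

**Procedures.** There are two kinds.

- For each cell and each $k\le2P$ there is a *reader*. Its first step chooses a uniform bit, which determines an entry $e$ for that cell. After $2K$ further steps it chooses a uniform $\alpha\in\mathbb F$ and holds $+(k,\alpha,h_e(\alpha))$.
- For each convincing set $T$ there is a *challenger*. After $\tau$ steps it chooses a uniform $u\in T$ and holds $-u$.

A procedure holding a signed tag makes a draw $X$ for it after $\tau$ further steps, and terminates with quality $1-\ell_X$. All other states have quality 0, and all other steps are deterministic.

Put $\lambda=m2^{-b_m}$ and $\Gamma=2^Ad^{-C\tau}m^{-C-1}$.

**Lemma 6** *If $\varphi$ is satisfiable, then $\mathrm{OPT}(R)\le\lambda$.*

**Lemma 7** *There is a deterministic adversary, running in time polynomial in the size of the portfolio, that chooses the outcomes against any scheduler taking at most $cR$ steps. Either it outputs a satisfying assignment, or there is a grade $j\ge1$ such that every draw is at least $j$ and the product $\pi$ of the probabilities of the chosen outcomes satisfies*

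$$\pi\,\ell_j\ge\Gamma\lambda.$$

### 4.3 Results for slower machines

Call an algorithm *$\sigma$-competitive* if it reads an instance, schedules at most $\sigma B$ steps, and has expected loss at most $2^{\sqrt N}\mathrm{OPT}(B)$. Its running time includes both construction and scheduling. Let $\mathrm{QP}=\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

**Theorem 3** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm is $\sigma$-competitive on graded portfolios for any constant $\sigma$. Under ETH, there is $\gamma>0$ such that no polynomial algorithm is $\sigma$-competitive for $\sigma=\gamma\log\log N/\log\log\log N$.*

An all-or-none agent with time for only one long computation must first find the most reliable candidate. That preliminary problem has graded qualities, which gives the converse to Theorem 1.

**Theorem 4** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm is $\sigma$-competitive on all-or-none portfolios for any constant $\sigma<2$. Under the same assumption, the factor 2 in Corollary 1 is optimal.*

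Both theorems extend to randomized algorithms under the corresponding randomized assumptions. The scheduler of Lemma 6 is a program of size and running time $\mathrm{poly}(n)$. So the hard instances have small, fast programs that perform well, and the difficulty lies in constructing them.

Theorem 3 also holds if the agent may select an unfinished procedure and receive its expected final quality, as in action evaluation [3]. In our instances, finishing the selected procedure adds at most one to the speedup.

## 5 Summary

For an agent that monitors independent computations under a known deadline, the speedup needed for efficient construction is exactly two when any acceptable solution will do. When qualities are graded it is $(\log\log N)^{1\pm o(1)}$. Both statements rest on the complexity assumptions above.

Three questions remain. We do not know the best constant for an unknown deadline. We do not know whether the factor $1+3\epsilon$ in Theorem 2 can be removed. Finally, we do not know whether speedup $1+\epsilon$ suffices when an additive loss of $\epsilon$ is tolerated.

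## 7 Appendix I: Proofs of Theorems

**Proof of Lemma 1.** Every non-goal state has a positive probability of never reaching a goal, so $f_s>0$ there. Under $Q$, let the procedures evolve independently, moving from $s_t$ to $s'$ with probability

$$y_t\,p(s_t,s')\,\frac{f_{s'}(y_t)}{f_{s_t}(y_t)}.$$

These numbers sum to one, because $y_t\le z_{s_t}$ gives $f_{s_t}(y_t)=g_{s_t}(y_t)$. Among the possible successors, they vanish exactly at goals.

We have $f_{s_{t+1}}(y_t)=f_{s_{t+1}}(y_{t+1})$. Indeed, either the two weights are equal, or $y_{t+1}=z_{s_{t+1}}<y_t$ and both sides are 1. Also $f_{s_0}(y_0)=1$. The product of the transition probabilities therefore telescopes:

$$Q(s_0,\dots,s_t)=\Pr(s_0,\dots,s_t)\;y_0\cdots y_{t-1}\;f_{s_t}(y_t).$$

Under either distribution, the probability of a complete history of a deterministic scheduler is the product of the probabilities of the prefixes it reveals. Summing over the complete goal-free histories gives (2). ∎

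**Proof of Theorem 1.** Counting states of certain success as goals cannot increase $\delta(B)$. If an initial state is of this kind, running its procedure has risk zero. Otherwise the last visit starts after at most $B-1$ steps. It lasts at most $B$ steps, including any run to a true goal, because states of age $B$ are terminal and a non-goal terminal state has index 1.

Fix a tuple of goal-free trajectories, and let $Y$ be the product of its $B$ largest weights. All weights are at least 1, and $f\le1$. So the integrand of (2) is at least $1/Y$ for any scheduler taking at most $B$ steps. Some optimal scheduler is deterministic, and hence $\delta(B)\ge\mathbb E_Q[1/Y]$.

Now run Index on this tuple. We claim that, between visits, each procedure's current index equals its current weight. This holds initially. A visit begun at index $z$ passes through states of larger index, so all its steps have weight $z$. It ends at an index at most $z$, which becomes the new weight. This proves the claim.

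It follows that every factor $f$ in (2) equals 1. Weights never increase along a trajectory, so each step of Index uses a largest unused weight. Index takes at least $B$ steps on a goal-free tuple. Its integrand is therefore at most $1/Y$, and its risk is at most $\delta(B)$.

To construct Index, process the states from terminal to initial. Between consecutive indices of the descendants of $s$, each of their minima in (1) is resolved. On such an interval, $g_s$ is a polynomial of degree at most $B$ with rational coefficients of polynomial length, and (1) computes it. The index $z_s$ is a root of one of these polynomials minus 1. Real roots of rational univariate polynomials can be isolated and compared in polynomial time [2]. So we can locate and sort all the indices. ∎

**Proof of Corollary 1.** Scale the rewards into $[0,1]$. Let a step of reward $r$ divert its procedure to a goal with probability $\xi r$, and otherwise proceed as before.

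A deterministic scheduler with at most $2B$ steps and expected reward $V$ then has success probability between $\xi V-2\xi^2B^2$ and $\xi V$. Construct Index for the modified portfolio, and follow its goal-free behaviour in the original one. By Theorem 1, its expected reward is at least the optimum minus $2\xi B^2$.

Both expected rewards are multiples of $1/\Delta$, where $\Delta$ is the $(2B+1)$-th power of a common denominator of the data. Take $\xi=1/(4B^2\Delta)$, which has polynomial length. ∎

**Proof of Corollary 2.** Choose $j$ with $t\le2^j<2t$. The run of Index($2^j$) ends within $\sum_{i\le j}2\cdot2^i<8t$ steps. It sees trajectories with the original distribution, so it fails with probability at most $\delta(2^j)\le\delta(t)$. Doubling can stop once $2^j\ge N$, since $\delta$ is constant from there on. The statement about utilities follows from stochastic dominance. ∎

**Proof of Lemma 2.** Advance one procedure from $s$ until it is not $(\theta,z)$-live. Induction on (1) gives

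$$\mathbb E\big[z^{\text{steps}}\,\mathbf 1(\text{it stops at a non-goal})\big]=f^\theta_s(z). \tag{4}$$

By independence, the expectation in the lemma equals the product $F$ of $f^\theta_s(z)$ over the initial states.

Take an optimal scheduler for $\delta(\theta,B)$, padded to $B$ steps. After $t$ steps let $Z_t=z^t\prod_i f^\theta_{s_i}(z)$, where the $s_i$ are the current states. Set $Z_t=0$ once a goal has been seen. Since $f\le g$ at non-goals, $\mathbb E Z_t$ is nondecreasing. Hence $F\le\mathbb E Z_B\le z^B\delta(\theta,B)$. ∎

**Proof of Lemma 3.** The sweep must have completed the round for $\theta$. Until then, it stepped only from states that had quality below $\theta$ and were $(\theta',z)$-live for some $\theta'\ge\theta$.

Enlarging the goal set can only decrease $f$. So these states satisfy $f^\theta_s(z)\le f^{\theta'}_s(z)<1$ and are $(\theta,z)$-live. At the end of the round, each procedure is therefore at its first state that is not $(\theta,z)$-live. None of these states has quality $\theta$ or better. ∎

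**Proof of Lemma 4.** Condition on a history $H$ in which some scheduler has revealed $S$ steps. We show that

$$\Pr[G\mid H]\le z^{S+B-t}. \tag{5}$$

Call a step of the sweep *fresh* if $H$ did not reveal it. Let $W_k$ be $z$ raised to the number of fresh steps in the first $k$ visits, or zero if the sweep has halted by then.

Within a visit at level $\theta'$, the fresh steps, if there are any, come last and start at a $(\theta',z)$-live state. Reaching a goal for $\theta'$ halts the sweep. By (4), the visit multiplies $W_k$ by a factor of conditional expectation at most 1. Thus $W_k$ is a nonnegative supermartingale with $W_0\le1$.

A visit has at most $B$ steps. On $G$, the visit containing step $t+1$ begins after at least $t-B-S$ fresh steps, so some $W_k\ge z^{t-B-S}$. The maximal inequality for nonnegative supermartingales gives (5).

The empty history gives the first assertion. For the second, let $H$ be the history defining $S=S(\theta,z^2)$ and $M=M(\theta,z^2)$. Then (5) and Lemma 2, applied at price $z^2$, give

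$$\Pr[G\cap M]\le z^{B-t}\,\mathbb E[z^{S}\mathbf 1_M]\le z^{B-t}\,\mathbb E[z^{2S}\mathbf 1_M]\le z^{3B-t}\delta(\theta,B).\qquad∎$$

**Proof of Theorem 2.** Round $\epsilon$ down to a power of two, and put

$$z_i=(1+\epsilon/B)^{2^i},\qquad t_i=3B+\Big\lceil\frac{2B}{\epsilon2^i}\log_2\frac{2^{i+1}}{\epsilon}\Big\rceil .$$

Let $I$ be least with $2^I\epsilon\ge\log_2(1/\eta)$. Since $\ln z_i\ge2^i\epsilon/(2B)$,

$$z_i^{3B-t_i}\le\epsilon2^{-i-1},\qquad z_I^{B-t_I}\le z_I^{-2B}\le\eta.$$

*Test $i$* runs Sweep($z_i$) for at most $t_i$ steps, and *passes* if the sweep halts. Its outcome is a function of the trajectories, whether or not the test is performed.

The scheduler performs tests 0 and $I$. If the first passes or the second fails, it stops. Otherwise it bisects until it has found an $i$ such that test $i$ fails and test $i+1$ passes.

Suppose its result is below $\theta$. By Lemma 3, one of the following has occurred.

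- The event $M(\theta,z_0)$ holds. By Lemma 2 this has probability at most $e^\epsilon\delta(\theta,B)$.
- Test $I$ fails. By Lemma 4 this has probability at most $\eta$.
- For some $i$, test $i$ fails and $M(\theta,z_i^2)$ holds. By Lemma 4 these events have total probability at most $\epsilon\,\delta(\theta,B)$.

Since $e^\epsilon+\epsilon\le1+3\epsilon$, the risk bound follows.

There are $O(\log I)$ tests. The terms under the ceilings in the $t_i$ sum to $O(B\epsilon^{-1}\log\epsilon^{-1})$. This gives the stated speedup. All the $z_i$ are rationals of polynomial length, so (1) can be evaluated exactly.

To remove $\eta$, note that every positive transition probability is at least $2^{-N}$. Failure of test $I$ is determined by $t_I\le t_0$ transitions, so its probability is either zero or at least $2^{-Nt_0}$. With $\eta=2^{-Nt_0-1}$ it must be zero.

Expected loss is the integral of risk over $\theta\in[0,1]$, and $\int_0^1\delta(\theta,B)\,d\theta\le\mathrm{OPT}(B)$. This gives the bound on loss. Doubling, as in Corollary 2, handles all deadlines at once. ∎

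**Proof of Lemma 5.** (a) Start at any record of row 0 and follow the pointers selected by the assignment. Read each such pointer and each label, and finally the clause pointer. If there is no flaw of the first two kinds, the last label is the assignment. It satisfies the clause pointed to, giving a flaw of the third kind.

(b) The respondent *opens* a record by fixing its label. When a cell of an unopened record is queried, it opens that record with the all-zero label.

When a pointer in row $i<n$ is first queried, the respondent directs it to an unopened record of row $i+1$. It opens that record with the correctly extended label. When a pointer in row $n$ is first queried, it directs it to a clause that the label falsifies. If there is no such clause, it outputs the label.

A query opens at most one record per row, so unopened records are always available. Every answer comes from a partial table that contains no flaw. ∎

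**Proof of Lemma 6.** Follow Lemma 5(a). To query a cell, step each of its $2P$ readers once, and take as the answer a bit chosen by at least $P$ of them. This finds a flaw within $2PK\le\tau$ steps.

For each entry of the flaw, advance $P$ readers that chose it until they hold tags. This takes at most $2KwP=\tau$ steps. The readers for one entry have different values of $k$, so their tags are distinct. The set $T$ of collected tags is therefore convincing.

Run the challenger for $T$ for $\tau$ steps. It now holds $-u$, and some reader holds $+u$. Finish these two procedures in $2\tau$ steps. The total is at most $R$.

Suppose the smaller of their two draws is $j\ge1$. Grade $j$ does not accept one of the two signed tags, say $a$. Then $r_a(j')\ge j$ for every $j'\ge j$. By (3), the draw for $a$ is at least $j$ with probability at most $2^{-b_j}$. So the expected loss is at most

$$\sum_{j=1}^m\ell_j2^{-b_j}=\lambda.\qquad∎$$

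**Proof of Lemma 7.** In $cR=C\tau$ steps the scheduler starts at most $C\tau$ readers, and $C\tau=O(n^2\log^3n)<2^\nu$. It obtains at most $C\tau/(2K)=L$ positive tags, at most $C$ negative tags, and at most $C$ draws.

*Entries.* Answer the first step of each reader using the respondent of Lemma 5(b). If the respondent finds a satisfying assignment, output it. Otherwise the entries issued never contain a flaw.

*Positive tags.* For each entry $e'$, let $a(e')$ count the occasions on which a reader with a different entry has received a tag fitting $e'$. Put $\Psi=\sum_{e'}2^{a(e')}$. Initially $\Psi\le2^D$.

When a reader with entry $e$ needs a tag, call $\alpha$ *allowed* if the negative of the resulting tag has not been issued. At least $|\mathbb F|-C\ge|\mathbb F|/2$ values are allowed. For $e'\ne e$, the polynomials $h_e$ and $h_{e'}$ agree at fewer than $D$ points. A uniform allowed value therefore doubles any given term of $\Psi$ with probability at most $2D/|\mathbb F|\le1/L$.

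Choose the allowed value that minimizes the new $\Psi$. Throughout the play,

$$\Psi\le(1+1/L)^L2^D<2^P,$$

so $a(e')<P$ for every $e'$. Any entry attested by the positive tags must then have been issued to some reader. Hence the set of positive tags is never convincing, and neither is any subset of it.

*Negative tags.* When the challenger for $T$ needs a tag, some $u\in T$ has therefore not been issued positively. Give it $-u$. Together with the rule on allowed values, this ensures that $+u$ and $-u$ are never both issued.

*Draws.* Let $a_1,a_2,\dots$ be the signed tags for which draws are made, in order. Let $J_i$ be the interval of grades whose sequences begin with $a_1,\dots,a_i$, and let $J_0=\{1,\dots,m\}$. Answer the $i$-th draw with $\max J_i$.

The tags $a_1,\dots,a_i$ include no opposite pair, so every grade in $J_i$ accepts $a_i$. Thus $r_{a_i}(\max J_i)<\min J_i$.

Let $j$ be the least element of the final interval. The intervals are nested, so $\min J_i\le j\le\max J_i$ for every $i$. Each draw is therefore at least $j$, and by (3) it has probability at least $2^{-b_{j-1}}/m$. Every other chosen outcome has probability at least $1/d$. Consequently

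$$\pi\ell_j\ge d^{-C\tau}\,m^{-C}\,2^{-Cb_{j-1}}\,2^{b_j-b_m}=d^{-C\tau}m^{-C}2^{A-b_m}=\Gamma\lambda.\qquad∎$$

**Proof of Theorem 3.** We first choose $A$. There are at most $\mathrm{poly}(n)+2^d$ procedures. Each has $\mathrm{poly}(n,m)$ states, even if we append paths of length at most $cR$, as we do in the next proof. Since $b_m\le AC^m$, every number has $O(AC^m)$ bits.

So $N\le AN_0$ for a computable $N_0$ that is independent of $A$ and satisfies $\log N_0\le(\log n)^{O(c)}$. We may also require $N_0\ge C\tau\log d+(C+1)\log m$. Take $A=N_0^2$. Then $N\le N_0^3$, and

$$\log N\le(\log n)^{O(c)},\qquad \log\Gamma\ge N_0^2-N_0>\sqrt N+1. \tag{6}$$

The instance can be built in time polynomial in $N_0$.

Let $B=R$ and $c\ge\sigma$. Simulate a $\sigma$-competitive algorithm against the adversary of Lemma 7. Suppose $\varphi$ is satisfiable and the adversary finds no assignment. The resulting history has probability $\pi$ and loss at least $\ell_j$. By (6) and Lemma 6, the algorithm's expected loss is at least

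$$\Gamma\lambda>2\cdot2^{\sqrt N}\,\mathrm{OPT}(B),$$

a contradiction. So the simulation finds a satisfying assignment whenever one exists. For a randomized algorithm, the same inequality shows that it does so with probability greater than $1/2$.

For constant $\sigma$, take $c$ constant. The simulation is then quasi-polynomial in $n$.

For the second assertion, take $c=\lfloor2\gamma\log n/\log\log n\rfloor$. If $\gamma$ is small enough, (6) gives $\log N\le\sqrt n$. Since $x/\log x$ is increasing for large $x$, we then have $\gamma\log\log N/\log\log\log N\le c$. A polynomial algorithm would thus decide 3-SAT in time $2^{O(\sqrt n)}$. ∎

**Proof of Theorem 4.** Choose an integer $h$ with $\sigma(h+1)<2h$. Build the portfolio with $c=2h$ and with $A$ as above. Replace each terminal state with draw $X$ by a path of $hR$ steps, the last of which reaches a goal with probability $1-\ell_X$. Give every other state quality 0, and put $B=(h+1)R$.

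If $\varphi$ is satisfiable, run the scheduler of Lemma 6 and then complete the path with the smaller draw. This shows that $\delta(B)\le\lambda$.

A $\sigma$-competitive algorithm takes fewer than $2hR=cR$ steps, so it completes at most one path. Run the adversary of Lemma 7, and make a completed path fail. That outcome has probability $\ell_X\ge\ell_j$.

Unless the adversary finds an assignment, we obtain a goal-free history of probability at least $\pi\ell_j\ge\Gamma\lambda$. For satisfiable $\varphi$ this contradicts competitiveness, by (6). So the simulation decides 3-SAT in quasi-polynomial time. Randomized algorithms are handled as before.

For additive rewards, let the last step of each path earn $1-\ell_X$, and let all other steps earn nothing. At most one path can be completed, so expected reward equals success probability. An algorithm matching the optimal reward with speedup $\sigma<2$ would therefore be $\sigma$-competitive on these instances. ∎
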